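# ON THE APPROXIMABILITY OF DISCRETE QUADRATIC PROGRAMS WITH ZERO DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a zero Lagrangian duality gap helps in solving quadratic programs with binary or finite-valued variables. For every finite set $\Gamma$ of pairwise cost functions and every optimal value $\tau$, we give a variational formula for a threshold $s_\Gamma(\tau)$. On zero-gap instances, a randomized polynomial-time algorithm comes arbitrarily close to this threshold, and beating it by a constant is NP-hard whenever it exceeds $\tau$. For general $\Gamma$, the hard instances contain terms from outside $\Gamma$ of arbitrarily small total weight. These terms can be removed for Max-2SAT and for the general, bipartite and maximum cut classes of homogeneous binary programs. In those three classes a zero gap does not improve the approximation ratio. In another family it improves the ratio by an unbounded factor. The proof uses a version of the Unique Games Theorem with completeness at every vertex, which we also establish.

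**Key words.** Binary quadratic programming; Lagrangian dual; zero duality gap; hardness of approximation; unique games.

**AMS subject classifications.** 90C10, 90C22, 90C46, 68Q17

## 1. Introduction

Consider the binary quadratic program and its Lagrangian dual,

$$
(P)\ \min_{x\in\{-1,1\}^n}x^TQx+2c^Tx,\qquad
(D)\ \max_{\lambda}\inf_{x\in\mathbb R^n}\ x^T(Q+\operatorname{diag}\lambda)x+2c^Tx-e^T\lambda ,
$$

where $e$ is the all-ones vector, and let $v(\cdot)$ denote optimal values. Sun, Liu, Li and Gao [20] observed that $v(P)=v(D)$ exactly when the minimizers of the optimal Lagrangian include a binary point. They improved the bound $v(D)$ by a multiple of $\delta^2$, where $\delta$ is the distance from these minimizers to $\{-1,1\}^n$. Two questions run through their work. How much easier is $(P)$ when the gap is zero? When it is not, can $v(D)$ be improved efficiently?

Recognizing a zero gap is NP-complete for weighted maximum cut [5], and Bhardwaj [3] recently extended this to unweighted graphs. Those results do not give an approximation threshold. The reduction of Briët, Regev and Saket [4] yields zero-gap instances and the sharp factor $2/\pi$ for concave objectives, but it does not preserve a prescribed set of cost functions. Without a promise on the gap, Raghavendra's theorem [17] and the recent Unique Games Theorem [16] determine the threshold for every constraint satisfaction problem; see [12, 19] for maximum cut and bilinear programs. These reductions give only nearly tight relaxations. That is insufficient here, since a zero gap imposes an exact stationarity equation at every variable.

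Our contribution has two parts. First, we determine the threshold under the zero-gap promise for all pairwise costs on finite alphabets (Theorem 1). In general the hardness statement allows a perturbation of arbitrarily small weight, which we remove for the main classes. Second, we prove that unique games remain hard when the promised labeling satisfies almost all constraints at *each* vertex (Theorem 2). This makes the error in every stationarity equation small, and slack variables of small total weight can then cancel it exactly.

Section 2 defines the threshold. Section 3 treats unique games, and Section 4 proves the main theorem. Section 5 discusses special cases, and Section 6 concludes.

## 2. Lagrangian dual and the zero-gap threshold

Fix $q\ge2$ and identify a value $a\in[q]$ with the unit vector $e_a$. Let $\mathcal H=\{z\in\mathbb R^q:e^Tz=1\}$, and let $\mathcal H_0$ be the parallel linear space. An *instance* is a rational polynomial

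$$
f(z)=\sum_{i\ne j}z_i^TQ_{ij}z_j+\sum_i b_i^Tz_i+\text{const},\qquad Q_{ji}=Q_{ij}^T,
$$

and $(P)$ minimizes $f$ over $\{e_1,\dots,e_q\}^n$. For symmetric $\Lambda$, the polynomial $h_\Lambda(z)=z^T\Lambda z-\sum_a\Lambda_{aa}z_a$ vanishes at every $e_a$. The Lagrangian dual is

$$
(D)\qquad \max_{\Lambda_1,\dots,\Lambda_n}d(\Lambda),\qquad d(\Lambda)=\inf_{z\in\mathcal H^n}\ f(z)+\sum_ih_{\Lambda_i}(z_i).
$$

For $q=2$, these are the problems of Section 1.

The conic dual of $(D)$ minimizes $\mathbb Ef(Z)$ over random $Z\in\mathcal H^n$ satisfying $\mathbb EZ_iZ_i^T=\operatorname{diag}\mu_i$, where $\mu_i=\mathbb EZ_i$. This is a semidefinite program in the first two moments. Both problems are strictly feasible, so their values agree and are attained.

Let $(B)$ be this semidefinite program with the further constraints

$$
\mu_{ij}:=\mathbb EZ_iZ_j^T\ge0\quad\text{entrywise, whenever a term joins }i\ne j .
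$$

Then $\mu_{ij}$ is a coupling of $\mu_i$ and $\mu_j$. Problem $(B)$ is the basic relaxation of [17, 18], and $v(D)\le v(B)\le v(P)$.

A *language* $\Gamma$ is a finite set of functions $[q]^2\to[-1,1]\cap\mathbb Q$. A *$\Gamma$-instance* is a rational convex combination of terms $F(x_i,x_j)$ with $F\in\Gamma$. A term with $i=j$ is written as a linear term.

For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients. Adding an instance $g$ changes $v(P)$ and $v(D)$ by at most $\|g\|$. A *$\gamma$-perturbed $\Gamma$-instance* is a sum $f+g$, given by its two summands, of a $\Gamma$-instance $f$ and an instance $g$ with $\|g\|\le\gamma$. Define

$$
s_\Gamma(\tau)=\lim_{\gamma\downarrow0}\ \sup\{v(P):\ \Gamma\text{-instances with }\tau-\gamma\le v(D)\le v(B)\le\tau+\gamma\}. \tag{2.1}
$$

**Theorem 1.** *Let $\Gamma$ be a language, and suppose that $s_\Gamma(\tau)$ is finite.*

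(i) *For every $\varepsilon>0$ there are $\gamma>0$ and a randomized polynomial-time algorithm with the following guarantee. Given a $\gamma$-perturbed $\Gamma$-instance with $v(P)=v(D)\in[\tau-\gamma,\tau+\gamma]$, it finds a solution of value at most $s_\Gamma(\tau)+\varepsilon$.*

(ii) *If $s_\Gamma(\tau)>\tau$, then for every $\gamma>0$ it is NP-hard to distinguish $\gamma$-perturbed $\Gamma$-instances with $v(P)=v(D)\in[\tau-\gamma,\tau+\gamma]$ from those with $v(P)\ge s_\Gamma(\tau)-\gamma$.*

Thus the only approximation benefit of a zero gap is that it makes $(D)$ as strong as $(B)$. Part (i) follows from the rounding method of [18]. The main work is part (ii).

## 3. Unique games with completeness at every vertex

A *unique game* on the alphabet $[R]$ is a multigraph whose oriented edges carry permutations $\pi_{uv}=\pi_{vu}^{-1}$. A labeling $\ell$ satisfies $uv$ if $\ell(v)=\pi_{uv}(\ell(u))$.

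**Theorem 2.** *For every $\varepsilon>0$ there are $R,d$ and a polynomial-time reduction from 3SAT to $d$-regular bipartite unique games on $[R]$ with the following properties. For a satisfiable formula, some labeling satisfies at least $(1-\varepsilon)d$ edges at every vertex. For an unsatisfiable formula, no labeling satisfies more than an $\varepsilon$ fraction of all edges.*

We follow the proof of the Unique Games Theorem [16]. The gadget, the matrix test and the decoding plan come from there, and the advice argument goes back to [13]. We make three changes. The outer game hides its noise from the left player. The gadget is shown to be stable at every input. Tables for different questions are compared by edges instead of being identified. Since these changes affect both completeness and soundness, we give the whole argument. Notation in this section is local.

We use the repetition bound of [6, Corollary 1.2]: a projection game of value at most $1-\zeta$, with weights and parallel edges allowed, has $t$-fold value at most $(1-\zeta^2/16)^t$.

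### 3.1. The outer game

**Lemma 1.** *For every rational $\xi\in(0,1/2)$, 3SAT reduces to a game of the following form. The verifier samples a left question $\mathsf e$, a position $i\in\{1,2,3\}$, and a right question $\mathsf v$ that determines $i$. The right answer must equal $\pi_{\mathsf e,i}(s)$, where $s\in\mathbb F_2^2$ is the left answer and $\pi_{\mathsf e,i}$ is an affine map onto $\mathbb F_2$.*

*For an unsatisfiable formula, the value is at most $11/12$. For a satisfiable formula, some answers fail with probability at most $\xi$ conditional on any $(\mathsf e,i)$, and also conditional on any $\mathsf v$.*

*Proof.* We adapt Håstad's test [11]. Start from bounded-degree label cover with perfect completeness and soundness $\xi$, obtained by repeating bounded-occurrence gap 3SAT [8]. Choose an edge $ww'$, with projection $\rho$ from labels of $w$ to labels of $w'$. Choose uniform binary vectors $\alpha,\alpha'$ indexed by the labels of $w',w$, respectively, and a uniform bit $b$. Put

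$$
\alpha''=\alpha\circ\rho+\alpha'+b\mathbf 1+\nu,
$$

where $\nu$ has independent Bernoulli$(\xi)$ entries.

The left question is $(ww',\alpha,\alpha',b)$; it does not include $\nu$. The right question is a uniform choice among $(1,w',\alpha)$, $(2,w,\alpha')$ and $(3,w,\alpha'')$. The required answers are $s_1$, $s_2$ and $s_1+s_2+b$, respectively.

Given a satisfying labeling, both players evaluate their vectors at the labels. They fail only if $i=3$ and $\nu$ is nonzero at the label of $w$. The vector $\nu$ is independent of $(\mathsf e,i)$. It is also independent of $(ww',\alpha'')$, because $\alpha'$ is uniform. This proves completeness.

For soundness, write the right answers as sign-valued tables $A,B,B'$. Let $\rho_2(T)$ be the set of labels with an odd number of preimages in $T$. Fourier expansion and Cauchy–Schwarz give

$$
\big(\mathbb E(-1)^bA(\alpha)B(\alpha')B'(\alpha'')\big)^2
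\le \mathbb E\sum_{|T|\text{ odd}}\hat A(\rho_2T)^2\hat B(T)^2(1-2\xi)^{2|T|}
\le\frac1{4\xi}\,\mathbb E\sum_{|T|\text{ odd}}\frac{\hat A(\rho_2T)^2\hat B(T)^2}{|T|}.
$$

Label each vertex by a random element of a set drawn according to its squared Fourier coefficients. The last expectation is at most the success probability of this labeling, hence at most $\xi$. The bias is therefore at most $1/2$, so at least a quarter of the triples violate their parity. On each such triple, one of the three positions fails. □

### 3.2. A gadget stable at every input

**Lemma 2.** *For every $p\in(0,1)$ there is $r_*$ such that, for binary spaces $K$ of arbitrarily large dimension, there exist a binary space $V\supset K$, a map $C:V\to K$ and a rational distribution $\nu$ on $V$ satisfying:*

(a) $C(v+y)=C(v)+y$ *for $y\in K$;*

(b) $\Pr_{a\sim\nu}[C(v+a)\ne C(v)]\le p$ *for every $v\in V$;*

(c) $\Pr_{a\sim\nu}[\Phi a\ne0]\ge1/4$ *for every linear map $\Phi$ on $V$ with $\operatorname{rank}\Phi|_K\ge r_*$.*

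The construction and the rank analysis are those of [16, Section 3], where (b) is stated for a uniformly random $v$.

*Proof.* Let $F$ be a large finite field of characteristic two. Put $K=F^3$ and $\psi(x)=(x_2x_3,x_1x_3,x_1x_2)$. There are $1/\theta$ one-dimensional $F$-subspaces $A$ of $K$, where $\theta=1/(|F|^2+|F|+1)$. Since $\psi$ is additive on each $A$,

$$
U_A=\{(a,\psi(a)+w):a\in A,\ w\in A^\perp\}\subset K\times K
$$

is a binary space of size $|K|$. Let $\mathcal J$ index all pairs consisting of a line $A$ and a binary isomorphism $J:K\to U_A$.

Start with $V=K$, $C$ the identity and $\nu$ uniform. Given a gadget with $V=K\oplus V'$, define

$$
V^+=(K\times K)\oplus(V')^{\mathcal J},\qquad
C^+\big(u,(v'_J)\big)=D\Big(u+\sum_JJ\,C(0,v'_J)\Big),\qquad D(x,y)=y+\psi(x).
$$

Identify $K$ with $0\times K$. Let $E_J:V\to V^+$ send $(y,v')$ to the vector with first component $Jy$, with $v'$ in slot $J$, and with zero elsewhere. The new noise is $E_Ja$, where $J$ is uniform and $a\sim\nu$. Perform $n=\lceil L/\theta\rceil$ steps, with $L=\ln(1/p)$. Property (a) is immediate.

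*Stability.* We claim that the law of $\Delta=C(v+a)+C(v)$ does not depend on $v$. This holds initially. At the next level, the argument $(x,y)$ of $D$ changes by $J\Delta$. By induction, $\Delta$ is independent of $J$. Given $A$ and $\Delta\ne0$, the change is therefore a uniform nonzero element $(a,\psi(a)+w)$ of $U_A$.

The output changes by $w+x\times a$, where $\times$ is the cross product. The map $(a,w)\mapsto(a,w+x\times a)$ is a linear bijection of $A\times A^\perp$. So the change has the law of $w$, whatever $x$ is. It vanishes with probability $(|F|-1)/(|F|^3-1)=\theta$. This proves the claim, and gives $\Pr[\Delta\neq0]\le(1-\theta)^n\le p$.

*Generic subspaces.* Call an $r$-dimensional binary subspace $S\subset F^3$ *generic* if its distinct nonzero elements lie on distinct $F$-lines and, for every binary linear $\gamma:S\to F^3$, at most $3r$ nonzero $z\in S$ satisfy

$$
(\gamma(z)\cdot z)^2=z_1z_2z_3. \tag{3.1}
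$$

We show that, for fixed $r$, a uniform $S$ is generic with probability $1-o(1)$ as $|F|\to\infty$. Parametrize it by $z_i(c)=\sum_jX_{ij}c_j$, with $c\in\mathbb F_2^r$ and uniform $X_{ij}$. Injectivity and the condition on lines hold with probability $1-o(1)$. Equation (3.1) takes the form

$$
\sum_{i,j}G_{ij}\,c_jz_i(c)^2=z_1(c)z_2(c)z_3(c),
$$

with $3r$ unknowns $G_{ij}$.

Fix a set $\Omega$ of $3r+1$ nonzero vectors $c$, and regard the $X_{ij}$ as indeterminates. The rows $(c_jz_i(c)^2)_{ij}$, $c\in\Omega$, have a nonzero space $\mathcal K$ of linear dependencies over $E=\mathbb F_2(X_{ij}^2)$.

Suppose every $w\in\mathcal K$ also annihilates the right-hand sides. Squarefree monomials are independent over $E$, so $\sum_cw_cc_ac_bc_t=0$ for all $a,b,t$. It follows that $(w_cc_t)_c\in\mathcal K$ for every $t$. Thus $\mathcal K$ is closed under multiplication by every Boolean function of $c$, and contains a unit vector. This is impossible, since no row is zero.

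Clearing denominators in a suitable $w$ now gives a fixed nonzero polynomial that vanishes whenever (3.1) is solvable on $\Omega$. The Schwartz–Zippel lemma and a union bound over $\Omega$ prove the claim.

*Detection.* Identify $K^*$ with $F^3$ by the trace pairing. Consider an $r$-dimensional space of functionals on $V^+$ that restricts injectively to $S\subset K^*$. On $K\times K$, these functionals have the form $(\gamma(z),z)$ with $\gamma$ linear.

If such a functional with $z\ne0$ vanishes on $U_A$, then $z\in A$ and

$$
\operatorname{Tr}\big(t\,\gamma(z)\cdot z+t^2z_1z_2z_3\big)=0\quad\text{for all }t\in F.
$$

This implies (3.1). Hence pulling back by $E_J$ lowers the rank on $K$ with probability at most $2^r\theta$. If $S$ is generic, the probability is at most $3r\theta$ and the loss is at most one.

Descend through the levels, retaining at each step a subspace that maps isomorphically onto the new restriction to $K$. After every step, that restriction is uniform given its dimension, because $J$ is a uniform isomorphism.

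Let $H_r=\sum_{j\le r}1/j$, and choose $r_*$ with $H_{r_*}\ge8L+10$. Start from dimension $r_*$ and take $|F|$ large. The expected decrease of $H_r$ is at most $1$ in the first step, and at most $(3+o(1))\theta\le4\theta$ in each later step. The total is at most $4L+5$, so positive rank survives with probability at least $1/2$. A surviving functional detects the final uniform noise with probability $1/2$. This proves (c). □

### 3.3. Proof of Theorem 2

We need the expansion theorem of Khot, Minzer and Safra [14], in the form of [7, Theorem 1.6]. For binary spaces $H,K$, an *$r$-slice* of $\operatorname{Hom}(H,K)$ is a coset of

$$
\{B\in\operatorname{Hom}(H,K_0):B|_Z=0\},\qquad \dim Z\le r,\quad \operatorname{codim}_KK_0\le r .
$$

The theorem says that for every $\eta>0$ there are $r$ and $\alpha>0$, independent of the dimensions, with the following property. If a set has density at most $\alpha$ on every $r$-slice, then adding a uniform rank-one map to a uniform element of the set stays in the set with probability at most $\eta/8$.

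Fix $p$, obtain $r_*$ from Lemma 2, and put $\eta=2^{-r_*-1}$. Take the corresponding $r,\alpha$. Choose the gadget so that $N=|K|$ satisfies $1/N\le\eta/8$ and $2^r/N\le\alpha/4$. Finally let $k$ be a large cube, put $\beta=k^{-2/3}$, and use Lemma 1 with $\xi\le p/k$.

*The game.* Sample independent left questions $U=(\mathsf e_1,\dots,\mathsf e_k)$. Independently with probability $\beta$, *project* each coordinate, replacing its question by a right question drawn conditionally on it. Call the resulting tuple $O$.

Represent the answers to $U$ as the points with $x_0=1$ in $H=\mathbb F_2^{1+2k}$, and define $H_O$ likewise. The outer constraints give a linear map $\pi:H\to H_O$ preserving $x_0$.

A labeling consists of functions $F_U:\operatorname{Hom}(H,V)\to K$ and $G_O:\operatorname{Hom}(H_O,V)\to K$ that commute with addition of constant maps $yx_0$, $y\in K$. Thus the vertices are orbits under these translations, each with a label in $K$. Use the following tests with equal weight.

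- *Projection:* for uniform $M'$, put $M=M'\pi$ and require $F_U(M)=G_O(M')$.
- *Noise:* for uniform $M$, uniform $l\in H^*$ and $a\sim\nu$, require $F_U(M)=F_U(M+al)$.

Both tests are permutation constraints.

*Completeness.* Let $z_U,z_O$ be the answer tuples from Lemma 1, and set $F_U(M)=C(Mz_U)$ and $G_O(M')=C(M'z_O)$. By Lemma 2(b), the noise test fails with probability at most $p$ given either endpoint.

The projection test fails only if $\pi z_U\ne z_O$. Given $(O,M')$, this has probability at most $k\xi$. Given $(U,M)$, condition further on the projected coordinates and their positions. These determine $\pi$, and $M$ then carries no further information about the right questions. The failure probability is again at most $k\xi$. Hence the violated fraction at every vertex is at most $p$.

*Soundness.* Suppose the formula is unsatisfiable and a labeling violates at most $1/96$ of the total weight. Let $\mathbb P$ be the law of $(U,M)$ in the projection test, and $\mathbb U$ its law in the noise test.

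Under $\mathbb P$, given $U$, the constant term of $M$ is uniform and its $k$ slope blocks are independent of it and of one another. Each block has density within $\beta|V|^2$ of $1$. Therefore

$$
\mathrm{TV}(\mathbb P,\mathbb U)\le\big((1+\beta^2|V|^4)^k-1\big)^{1/2}=o(1)\qquad(k\to\infty). \tag{3.2}
$$

Put $g_U(M)=\mathbb P[G_O(M')=0\mid U,M]$ and $S=\{(U,M):g_U(M)>1/2\}$. The values of $g_U$ on an orbit sum to one, so $\mathbb U(S)\le1/N$.

By Markov's inequality and (3.2), $F_U(M)$ is the strict majority value of $G_O(M')$ except with $\mathbb U$-probability $5/96$. Thus the two ends of a noise edge have the same strict majority value with probability at least $7/8$. By translation symmetry,

$$
\langle1_S,T_\nu1_S\rangle\ge\frac7{8N},
$$

where $T_\nu$ is the averaging operator of the noise test.

Define $T_K$ in the same way, with $a$ uniform in $K$. On the character $M\mapsto(-1)^{\operatorname{tr}\Phi M}$, these operators have eigenvalues $\Pr_\nu[\Phi a=0]$ and $2^{-\operatorname{rank}\Phi|_K}$. Lemma 2(c) gives $T_\nu\preceq\frac34I+2^{r_*-2}T_K$. Hence

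$$
\langle1_S,T_K1_S\rangle\ge\eta/N. \tag{3.3}
$$

For $K_0\subset K$ of codimension at most $r$, a *$K_0$-fiber* is the set of pairs $(U,M)$ with prescribed $U$ and prescribed $W=M\bmod K_0$. Call it *rich* if it contains an $r$-slice, defined with this $K_0$, on which $S$ has density greater than $\alpha$.

Remove all rich fibers from $S$, obtaining $S'$. Apply the expansion theorem on each coset of $\operatorname{Hom}(H,K)$. Allowing for the event $al=0$, we get $\langle1_{S'},T_K1_{S'}\rangle\le\eta/(2N)$. By (3.3), the removed set has measure at least $\eta/(4N)$. There are at most $N^r$ choices of $K_0$. Fix one whose rich fibers have total measure at least $\kappa_1=\eta/(4N^{r+1})$.

On a rich fiber, $g_U$ has mean at least $\alpha/2$ on a slice. Expand $g_U$ on the fiber, with origin in that slice, using frequencies $\Phi\in\operatorname{Hom}(K_0,H)$. The slice mean is the sum of the coefficients with $\operatorname{im}\Phi\subset Z$. Those that also satisfy $x_0\Phi=0$ sum to the mean over a union of $K_0$-orbits, which is at most $1/|K_0|\le\alpha/4$. Consequently, some $\Phi$ with $x_0\Phi\ne0$ has a coefficient of magnitude at least $\kappa_2=\alpha/(4N^r)$.

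We now define strategies for two players. The left player sees $(U,W)$. On a rich fiber, it chooses such a $\Phi$ and answers $\Phi y$, where $y\in K_0$ is selected by a fixed rule from the functional $x_0\Phi$ so that $x_0\Phi y=1$.

The right player sees $(O,W')$, where $W'=M'\bmod K_0$. It expands $1[G_O=0]$ on its own fiber, with coefficients $\hat G(\Psi)$, and samples $\Psi$ with probability at least $\hat G(\Psi)^2$. If $x_0\Psi\ne0$, it answers by the same rule. The answers agree under $\pi$ whenever $\Psi=\pi\Phi$.

Let $\chi(U,M)$ be the selected character on each rich fiber, signed to make its coefficient positive, and zero elsewhere. For large $k$, (3.2) gives

$$
\mathbb E_{\mathbb P}\big[1[G_O(M')=0]\chi\big]=\mathbb E_{\mathbb P}[g_U\chi]\ge\kappa_1\kappa_2/2.
$$

Given $U,O,W'$, the map $M'$ is uniform on its fiber, and $\chi$ pulls back, up to sign, to the character $\pi\Phi$. Thus $\mathbb E[1_{\rm rich}|\hat G(\pi\Phi)|]\ge\kappa_1\kappa_2/2$. The players agree with probability at least $(\kappa_1\kappa_2/2)^2$, which does not depend on $k$.

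On the other hand, call a coordinate *clean* if it is projected and its slope in $W'$ is zero. These events are independent, each of probability at least $\beta/|V|$. Condition on the clean set, the constant term of $W'$, and all data in the other coordinates. Then $W'$ and $W=W'\pi$ are fixed, while the clean coordinates are independent copies of the outer game. Parallel repetition bounds the agreement by $(1-c_0\beta/|V|)^k$, with $c_0>0$ absolute. This tends to zero, a contradiction.

*Amplification.* Take two copies of the vertex set. With probability $1/2$ test a random oriented edge between the copies, and otherwise test equality of the two copies of its tail. This bipartite game has soundness $1-1/192$ and retains the completeness bound at every vertex. Repeat it $t$ times, with $t$ depending only on $\varepsilon$, and choose $p\le\varepsilon/t$ at the outset.

Apart from uniform edges of a bounded-degree label cover, all random choices use fixed finite rational distributions. Clearing denominators therefore gives a multigraph of bounded degree. Replace each vertex by as many clones as its degree, spread each edge uniformly over the corresponding clone pairs, and clear denominators again. The result is regular, with the same value and the same completeness bound at every vertex. □

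## 4. Closing the duality gap

The following proposition turns an instance on which $(D)$ and $(B)$ nearly agree into a reduction whose yes-instances have no gap at all.

**Proposition 1.** *Fix $\Gamma$ and $\gamma\in(0,1)$. There is $\gamma_1\in(0,\gamma)$ with the following property. Let $f_0$ be a $\Gamma$-instance satisfying*

$$
v(B_0)-v(D_0)\le\gamma_1,\qquad v(P_0)\ge v(B_0)+\gamma .
$$

*There are $\tau_0\in[v(D_0)-\gamma_1,v(D_0)]$ and a polynomial-time reduction from 3SAT to $\gamma$-perturbed $\Gamma$-instances, supplied with rational multipliers of dual value at least $\tau_0$, such that:*

(i) *a satisfiable formula gives $v(P)=v(D)=\tau_0$;*

(ii) *an unsatisfiable formula gives $v(P)\ge v(P_0)-\gamma$.*

Throughout the proof, constants in $O(\cdot)$ depend only on $q$, and $\|\cdot\|_1$ is the entrywise norm. Let $\eta$ be rational and at most a sufficiently small constant times $\gamma^3$. Put

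$$
T=\lceil1/\eta\rceil,\qquad t_0=1,\qquad t_{h+1}=(\eta t_h)^2,\qquad\gamma_1=t_T .
$$

### 4.1. Preparing the relaxation

Let $f_0$ have $m$ variables. By strict feasibility, choose rational $\Lambda_i$ and $\tau_0\ge v(D_0)-\gamma_1$ such that

$$
\Phi(z):=f_0(z)+\sum_ih_{\Lambda_i}(z_i)-\tau_0\ge0\quad\text{on }\mathcal H^m .
$$

On $\mathcal H$ we have $h_\Lambda(z)=-\sum_az_a(e_a-z)^T\Lambda(e_a-z)$, so we may assume $\Lambda_ie=0$. The block matrix $S$ with $S_{ii}=\Lambda_i$ and $S_{ij}=Q_{ij}$ is positive semidefinite on $\mathcal H_0^m$. In particular, $\Lambda_i\succeq0$.

Averaging $\Phi$ over independent uniform discrete variables gives $\sum_i\operatorname{tr}\Lambda_i=O(1)$. Thus the weights $w_i=\sum_j\|S_{ij}\|_1$ have sum $O(1)$.

Take a solution of $(B_0)$ with rational moments and value at most $v(B_0)+\gamma_1$. For some $h<T$, the variables having a probability $\mu_i(a)\in[t_{h+1},t_h)$ have total weight $O(\eta)$. Put $t=t_h$ and $\sigma=(\eta t)^2$.

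Merge every value of probability less than $\sigma$ into a most likely value of its variable. This linear operation preserves feasibility; call the result $Z'$. With probability $\sigma$, replace $Z'$ by independent discrete variables with the same means. Denote the final solution by $Z$, and its moments by $\mu_i,\mu_{ij}$. Each operation changes the objective by $O(\sigma)$, so

$$
\kappa:=\mathbb E\Phi(Z)=O(\eta^2t^2),\qquad
\sum_{i:\ 0<\mu_i(a)<t\text{ for some }a}w_i=O(\eta). \tag{4.1}
$$

Since $f_0$ is multilinear, $f_0(\mu)\ge v(P_0)$. Cauchy–Schwarz therefore gives

$$
\mathcal V:=\sum_iw_i\,\mathbb E\|Z_i-\mu_i\|^2\ \ge\ f_0(\mu)-\mathbb Ef_0(Z)\ \ge\ \gamma/2 . \tag{4.2}
$$

### 4.2. A test with an exact certificate

Let $\Omega_i=\operatorname{supp}\mu_i$, and give $\Omega_i^R$ the product measure. For a family of tables $F_i:\Omega_i^R\to\mathcal H$, define the usual dictatorship test [12, 17]:

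$$
\mathcal T(F)=\sum_{i\ne j}\mathbb E_{(\omega,\omega')\sim\mu_{ij}^{\otimes R}}F_i(\omega)^TQ_{ij}F_j(\omega')+\sum_ib_i^T\mathbb EF_i .
$$

Only pairs joined by a term occur in the first sum.

**Lemma 3.** *For every $R$ there is a rational quadratic polynomial $g_*$ in the table entries, with $\|g_*\|=O(\eta/\gamma^2)$, such that*

$$
\Psi(F):=\mathcal T(F)+\sum_i\mathbb Eh_{\Lambda_i}(F_i)-\tau_0+g_*(F)\ge0 .
$$

*Equality holds whenever $F_i(\omega)=\sum_kp_ke_{\omega_k}$ for all $i$, with a common probability vector $p$.*

*Proof.* Take independent copies $Z^1,\dots,Z^R$ and put

$$
\tilde F_i=\sum_\omega F_i(\omega)\prod_kZ^k_{i,\omega_k}\in\mathcal H .
$$

This substitution preserves the means, the second moments of each table, and the cross moments in $\mathcal T$. Hence $\Psi-g_*=\mathbb E\Phi(\tilde F)$.

Decompose $F$ orthogonally into its mean $F^0$, its mean-zero components $F^k$ depending on coordinate $k$ alone, and the remainder $F^{>}$. Then

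$$
\mathbb E\Phi(\tilde F)=\Phi(F^0)+\sum_{k=1}^R\mathcal K(F^k)+\mathbb E(\tilde F^{>})^TS\tilde F^{>}. \tag{4.3}
$$

Here $\mathcal K(\phi)=\mathbb E\tilde\phi^TS\tilde\phi$ is a positive semidefinite form on families of mean-zero functions $\phi_i:\Omega_i\to\mathcal H_0$. The last term of (4.3) is nonnegative. For $\phi_i^*(a)=e_a-\mu_i$, we have $\kappa=\Phi(\mu)+\mathcal K(\phi^*)$. We correct the three parts of (4.3) in turn.

*The mean.* Write $\Phi(\mu+y)=\Phi(\mu)+2\zeta^Ty+y^TSy$, with $\zeta,y\in\mathcal H_0^m$. Nonnegativity gives $(\zeta^Ty)^2\le\Phi(\mu)\,y^TSy$. Taking for $y$ the projection of $\operatorname{sign}\zeta$ shows that $\|\zeta\|_1=O(\sqrt\kappa)$. Add

$$
g_0(F)=-\Phi(\mu)-2\zeta^T(F^0-\mu).
$$

The first term of (4.3) becomes $(F^0-\mu)^TS(F^0-\mu)$.

*Degree one.* Write the bilinear form as $\mathcal K(\phi^*,\phi)=\sum_i\mathbb E\alpha_i^T\phi_i$. The mean-zero function $\alpha_i(a)$ is the projection onto $\mathcal H_0$ of

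$$
\Lambda_i\phi_i^*(a)+\sum_{j\ne i}Q_{ij}\,\mathbb E_{\mu_{ij}}[\phi_j^*(b)\mid a].
$$

Because the $\mu_{ij}$ are nonnegative, $\|\alpha_i\|_\infty=O(w_i)$. Apply Cauchy–Schwarz for $\mathcal K$ to the centered and projected signs of the $\alpha_i$. This gives $\sum_i\mathbb E\|\alpha_i\|_1=O(\sqrt\kappa)$. Treating the exceptional variables in (4.1) separately, we obtain

$$
\sum_i\|\alpha_i\|_\infty=O(\sqrt\kappa/t+\eta)=O(\eta). \tag{4.4}
$$

Put $\beta_i=w_i\phi_i^*/\mathcal V$ and $\mathcal L(\phi)=\sum_i\mathbb E\beta_i^T\phi_i$. Then $\mathcal L(\phi^*)=1$, and $\sum_i\|\beta_i\|_\infty=O(1/\gamma)$ by (4.2).

Let $m_{ia}$ be the supremum norm of the $a$th component $\alpha_{ia}$. Omitting zero components, define a function of $y\in\{-1,1\}^R$ by

$$
N_\alpha F(y)=\sum_{i,a}m_{ia}\,\mathbb E_\omega\Big[F_{ia}(\omega)\prod_k\big(1+y_k\alpha_{ia}(\omega_k)/m_{ia}\big)\Big].
$$

Define $N_\beta$ in the same way. Each product is a Markov kernel and preserves the decomposition by sets of coordinates. The coefficients of $y_k$ in $N_\alpha F$ and $N_\beta F$ are $\mathcal K(\phi^*,F^k)$ and $\mathcal L(F^k)$, respectively.

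With $F^\circ=F-F^0$, add

$$
g_1(F)=-2\langle N_\beta F^\circ,N_\alpha F^\circ\rangle+\mathcal K(\phi^*)\|N_\beta F^\circ\|_2^2 .
$$

Each term $\mathcal K(F^k)$ becomes $\mathcal K\big(F^k-\mathcal L(F^k)\phi^*\big)$. This is nonnegative and vanishes when $F^k$ is a multiple of $\phi^*$.

*Higher degrees.* Markov operators are contractions. By (4.4) and $2ab\le a^2+b^2$, the remaining part of $g_1$ has absolute value at most $\sum_id_i\|F_i^{>}\|_2^2$, for rational $d_i\ge0$ with $\sum_id_i=O(\eta/\gamma^2)$.

Let $T_\rho$ be the noise operator, which multiplies degree $j$ by $\rho^j$. Add

$$
g_2(F)=2\sum_id_i\langle F_i^\circ,(I-2T_{1/2})F_i^\circ\rangle .
$$

This vanishes in degree one and dominates the preceding error in all higher degrees.

Take $g_*=g_0+g_1+g_2$. The tables in the equality statement have $F^0=\mu$, $F^k=p_k\phi^*$ and $F^{>}=0$, so $\Psi$ vanishes on them. Finally, all kernels above are Markov kernels, and centering increases the coefficient norm of a quadratic form by a factor of at most four. The bound on $\|g_*\|$ is therefore independent of $R$. □

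### 4.3. Proof of Proposition 1

Take a game from Theorem 2 with $\varepsilon\le\eta/2$, to be decreased below. Introduce a variable $x_i(v,\omega)$ for each $i\le m$, vertex $v$ and $\omega\in\Omega_i^R$. Define

$$
(Ax_i)(u,\omega)=\mathbb E_{v\sim u}\,x_i(v,\omega\circ\pi_{uv}^{-1}),\qquad
F_u=\big((Ax_i)(u,\cdot)\big)_i,\qquad f=\mathbb E_u\mathcal T(F_u).
$$

For each $i$, the operator $A$ is Markov and self-adjoint. Expanding the averages shows that $f$ is a $\Gamma$-instance.

*Slack variables.* Write $\langle x,y\rangle_i=\mathbb E\,x^T\Lambda_iy$. Then

$$
\mathbb E\,h_{\Lambda_i}(Ax_i)=\mathbb E\,h_{\Lambda_i}(x_i)-\langle x_i,(I-A^2)x_i\rangle_i. \tag{4.5}
$$

The last term has large coefficient norm, and it need not vanish at the intended solution. We cancel it with a nonnegative form that does vanish there.

Choose $N$ with $(1-\eta)^N\le\eta$, and set

$$
B=(1-\eta)A^2,\qquad M=I-B,\qquad Y=\sum_{h<N}B^h .
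$$

Thus $Y\succeq0$ and $MY=I-B^N$. For each $(i,v,\omega)$, introduce $2L$ new variables and put

$$
s_i(v,\omega)=\frac{2\eta}{L}\sum_{b=1}^L\big(y_{ib}(v,\omega)-y'_{ib}(v,\omega)\big).
$$

Choose the constant $L$ so that all multiples of $\eta/q$ and $(1-\eta)/d^2$, and all integers, are multiples of $2\eta/L$. Define

$$
\Theta_i=\langle Mx_i+s_i,\,Y(Mx_i+s_i)\rangle_i\ge0 .
$$

Expanding gives

$$
\Theta_i-\langle x_i,(I-A^2)x_i\rangle_i
=\eta\langle x_i,A^2x_i\rangle_i-\langle x_i,MB^Nx_i\rangle_i+2\langle s_i,(I-B^N)x_i\rangle_i+\langle s_i,Ys_i\rangle_i .
$$

The row sums of $Y$ are at most $1/\eta$, those of $B^N$ are at most $\eta$, and each coordinate of $s_i$ has coefficient norm $4\eta$. The right-hand side therefore has norm $O(\eta\|\Lambda_i\|_1)$. With Lemma 3 and (4.5), this yields

$$
0\le\mathbb E_u\Psi(F_u)+\sum_i\Theta_i=f+\sum_i\mathbb Eh_{\Lambda_i}(x_i)-\tau_0+g',\qquad\|g'\|=O(\eta/\gamma^2), \tag{4.6}
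$$

whenever all variables lie in $\mathcal H$.

Write each part $z^TGz$ of $g'$ involving a single variable as $h_G(z)$ plus a linear term, and absorb $h_G$ into the multipliers. What remains is an instance $g$ with $\|g\|\le\gamma/2$. Output $f+g$. Inequality (4.6) supplies rational multipliers of dual value at least $\tau_0$, and the construction takes polynomial time.

*Completeness.* Let $\ell$ be the labeling from Theorem 2, and set $x_i(v,\omega)=e_{\omega_{\ell(v)}}$. Every $F_u$ has the form in Lemma 3, so $\Psi(F_u)=0$.

From *any* starting vertex, a two-step walk meets a violated edge with probability at most $2\varepsilon$. Hence, at every $(v,\omega)$,

$$
\|Mx_i-(\eta/q)e\|_1\le2\eta+4\varepsilon\le4\eta .
$$

The vector on the left has coordinate sum zero, and its entries are multiples of $2\eta/L$. An integer vector of sum zero and norm at most $2L$ is a sum of $L$ differences of unit vectors. We can therefore choose the slack variables so that $Mx_i+s_i=(\eta/q)e$ everywhere.

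Since $\Lambda_ie=0$, every $\Theta_i$ vanishes. Equality holds in (4.6) at a discrete point, and so $v(P)=v(D)=\tau_0$.

*Soundness.* This part is the standard argument of [12, 17]. We use the following consequence of the invariance principle [15, Theorem 3.20]. Fix a finite probability space, $\rho<1$ and $\varepsilon'>0$. There are $D$ and $\theta>0$, independent of $R$, with this property. If a $[0,1]$-valued function $F$ on the $R$-fold product has all degree-$D$ influences at most $\theta$, then the Gaussian version of $T_\rho F$ has expected squared distance at most $\varepsilon'$ from $[0,1]$. The Gaussian version replaces the coordinate indicators by Gaussian variables with the same first two moments.

Put $\rho=\sqrt{1-\sigma}$. Let $G^1,\dots,G^R$ be independent Gaussian vectors with the mean and covariance of $Z'$. For simplex-valued tables, define

$$
X_i=\sum_\omega(T_\rho F_i)(\omega)\prod_kG^k_{i,\omega_k}\in\mathcal H .
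$$

The construction of $Z$ from $Z'$ gives $\mathbb Ef_0(X)=\mathcal T(F)$, and $\mathbb E\|X_i\|^2\le1$. If all degree-$D$ influences are small, each $X_i$ is close to the simplex in mean square. On a product of simplices, $f_0\ge v(P_0)$. Thus suitable $D,\theta$ ensure that $\mathcal T(F)\ge v(P_0)-\gamma/4$ whenever all these influences are at most $\theta$.

Suppose $f(x)<v(P_0)-\gamma/2$. Since $|\mathcal T|\le1$, for at least a $\gamma/8$ fraction of vertices $u$, some component of $F_u$ has a coordinate $k_u$ of degree-$D$ influence greater than $\theta$. By convexity, for at least a $\theta/2$ fraction of the edges $uv$, the coordinate $\pi_{uv}(k_u)$ has degree-$D$ influence at least $\theta/2$ in a component of a table at $v$. Each $v$ has at most $2mqD/\theta$ such coordinates.

Label each vertex, with equal probabilities, by $k_u$ or by a random coordinate in its list, using an arbitrary label when the choice is undefined. The expected satisfied fraction is at least $\gamma\theta^2/(128mqD)$. Choose $\varepsilon$ below this constant. An unsatisfiable formula then gives $\min f\ge v(P_0)-\gamma/2$, and hence $v(P)\ge v(P_0)-\gamma$. □

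### 4.4. Proof of Theorem 1

(i) Raghavendra and Steurer [18] prove the following variable-folding theorem. In randomized polynomial time, one can identify variables of a $\Gamma$-instance so that their number is bounded in terms of $q$ and $\gamma$, while $v(B)$ increases by at most $\gamma$.

Apply this to the unperturbed summand. Identification cannot decrease $v(D)$, since a semidefinite solution of the folded instance lifts to the original one. The folded instance thus satisfies

$$
\tau-2\gamma\le v(D)\le v(B)\le\tau+3\gamma .
$$

For sufficiently small $\gamma\le\varepsilon/2$, its optimum is at most $s_\Gamma(\tau)+\varepsilon/2$ by (2.1). Solve it by enumeration and lift the solution.

(ii) We may assume $\gamma<\min\{1,s_\Gamma(\tau)-\tau\}$. Use Proposition 1 with parameter $\gamma/4$. By (2.1), there is an $f_0$ with $v(D_0)$ and $v(B_0)$ within $\gamma_1/2$ of $\tau$, and with $v(P_0)\ge s_\Gamma(\tau)-\gamma/4$. This instance satisfies the hypotheses of the proposition, which gives the required reduction. □

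## 5. Special cases

### 5.1. Languages that absorb the perturbation

Suppose every function on $[q]^2$ is a constant plus a nonnegative combination of members of $\Gamma$. Then $g$ is a constant plus $\Gamma$-terms of total weight $O_\Gamma(\|g\|)$. Removing the constant and rescaling preserve a zero gap. Theorem 1(ii) therefore holds for unperturbed $\Gamma$-instances. This covers Max-2SAT, Max-2AND and the general two-variable constraint satisfaction problem on any fixed alphabet.

### 5.2. The case $c=0$

We return to sign variables and symmetric matrices with zero diagonal.

**Proposition 2.** *Let $Q_0$ be rational, with $\|Q_0\|_1=1$ and $v(P_0)>v(D_0)$. For every $\varepsilon>0$, 3SAT reduces to rational pairs $(Q,\lambda)$ with*

$$
\|Q\|_1=1,\qquad Q+\operatorname{diag}\lambda\succeq0,\qquad|e^T\lambda+v(D_0)|\le\varepsilon .
$$

*A satisfiable formula gives $v(P)=v(D)=-e^T\lambda$, and an unsatisfiable one gives $v(P)\ge v(P_0)-\varepsilon$. If $Q_0$ is nonnegative, then $Q$ can be chosen nonnegative. If $Q_0$ has bipartite support, then $Q$ can be chosen with bipartite support.*

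*Proof.* An optimal correlation matrix $X$, taken with zero means, has pair probabilities $(1\pm X_{ij})/4\ge0$. Thus $v(B_0)=v(D_0)$, and Proposition 1 applies with $\Gamma=\{xy,-xy\}$ and any small $\gamma$. Its unperturbed summand inherits nonnegativity or bipartiteness from $Q_0$.

Homogenize (4.6) with one new sign variable. We obtain a matrix $S\succeq0$ whose off-diagonal part is the unperturbed matrix plus a matrix $E$ with $\|E\|_1=O(\gamma)$. Its trace is $-\tau_0+O(\gamma)$. For a satisfiable formula, $S$ has a binary null vector.

In the nonnegative case, for each pair with $E_{ij}=-w<0$, add $w(x_i+x_j+y+y')^2$ with new variables $y,y'$. This cancels the negative coefficient, introduces only positive ones, and vanishes at $y=-x_i$, $y'=-x_j$.

In the bipartite case, assign the new variables to either side. Let $E'$ be the part of $E$ within the two sides, and let $\Delta$ be the diagonal matrix of its absolute row sums. Take a second copy $x'$ with the sides exchanged, and use

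$$
x^TSx+x'^TSx'+(x-x')^T(\Delta-E')(x-x').
$$

This form is positive semidefinite, has bipartite off-diagonal support, and retains the null vector with $x'=x$.

The added terms have weight $O(\gamma)$. Normalize, and let $Q$ and $\lambda$ be the off-diagonal and diagonal parts. □

Let $K_G$ be the real Grothendieck constant, and let $\alpha_{GW}\approx0.878$ be the Goemans–Williamson constant [10].

**Corollary 1.** *For every $\varepsilon>0$, it is NP-hard to distinguish instances with $c=0$ and zero duality gap from instances in each of the following cases:*

(i) *$v(P)/v(D)\le\varepsilon$, for general $Q$;*

(ii) *$v(P)/v(D)\le1/K_G+\varepsilon$, for bipartite $Q$;*

(iii) *the maximum cut is at most $\alpha_{GW}+\varepsilon$ times its semidefinite bound, for nonnegative $Q$.*

*Approximation within these factors remains NP-hard on zero-gap instances. Unless P = NP, every polynomial-time lower bound on $v(P)$ fails to exceed $v(D)$ on some instances of each type* (i)–(iii).

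*Proof.* Rational instances $Q_0$ approaching these ratios exist by [1], the definition of $K_G$, and [9], respectively. Apply Proposition 2 with a sufficiently small error. The approximation statement follows at once.

To control the ratio on no-instances, compute $v(D)$ approximately. If it exceeds $-e^T\lambda$ by more than the allowed error, the formula is unsatisfiable, and we output $Q_0$ with any fixed rational feasible $\lambda$.

Finally, a valid lower bound is at most $-e^T\lambda$ on yes-instances. If it exceeded $v(D)\ge-e^T\lambda$ on all no-instances, it would decide 3SAT. □

In particular, unless P = NP, no polynomial-time lower estimate of the distance $\delta$ in [20] is positive on all instances with a nearly maximal gap.

With linear terms, the promise can make a large difference.

**Example 1.** Let $W\ge0$ be symmetric with zero diagonal and $e^TWe=1$. For $0<\theta<1$, minimize

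$$
f(x)=x^TWx-\theta e^TWx,\qquad x\in\{0,1\}^n .
$$

The language consists of the single function $xy-\theta(x+y)/2$.

Suppose the gap is zero, $x$ is optimal, and $V=-f(x)$. The optimal Lagrangian is $f(x)+(z-x)^TS(z-x)$, where $S\succeq0$ and $S-W$ is diagonal. Put $\bar x=e-x$. Evaluating at $z=0$ and $z=e$ gives

$$
x^TSx=V,\qquad\bar x^TS\bar x=1-\theta+V .
$$

Also $x^TS\bar x=x^TW\bar x\ge V/\theta$. Cauchy–Schwarz yields $V\le\theta^2/(1+\theta)$. Independent variables with mean $\theta/2$ have expected value $-\theta^2/4$, so they achieve ratio at least $1/4$ for every $\theta$.

Without the promise, [2] and [16] give the following, with volume measured by normalized degree. For every $\beta>0$ there is $\beta'>0$ such that it is NP-hard to distinguish weighted graphs with an independent set of volume at least $1/4$ from those in which every set of volume at least $\beta$ spans weight at least $\beta'$. For $\theta<\beta'$, the two cases give $v(P)\le-\theta/4$ and $v(P)\ge-\theta\beta$. Unless P = NP, the best polynomial-time ratio therefore tends to zero with $\theta$.

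## 6. Conclusion and discussions

We have characterized the approximability of zero-gap quadratic programs over any finite language, allowing an arbitrarily small perturbation in the general case. The threshold is governed by the instances on which the Lagrangian dual nearly matches the basic semidefinite relaxation. The two agree on every homogeneous binary program, which explains Corollary 1. With linear terms, a zero gap can be a substantial restriction, as Example 1 shows.

Three questions remain. Formula (2.1) is variational, and we have not evaluated it for Max-2SAT. We do not know exactly which languages allow the perturbation to be removed. Finally, our slack construction relies on a quadratic objective and on multipliers attached to single variables. It does not settle the corresponding problem for constraints of higher arity, or under the weaker promise $v(P)=v(B)$.
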